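# Self-certifying games and the randomness needed for weak mixability

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify finite prediction games with arbitrary deterministic feedback by the number of random bits needed to predict almost as well as the best expert. We assume that the adversary is oblivious and that different predictions have different loss vectors. Fix a number of experts $N\ge2$, an exponent $\alpha\in(2/3,1)$, and a failure probability in $(0,1/10]$. Then regret $n^\alpha$ at time $n$ takes no random bits, $\log_2\log_2 n+O(1)$ bits, or $\Theta(\log n)$ bits, or it is unattainable. The second class consists of the non-convex games that we call self-certifying: every bounded edge of the convex hull of the superpredictions can be observed from each of its ends. In these games the same number of bits gives regret $O(\sqrt n)$. Self-certifying games are also exactly those in which an almost surely finite number of coin tosses, made before play begins, can give expected regret $o(n)$.

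## 1 Introduction

In prediction with expert advice a learner predicts outcomes $\omega_1,\omega_2,\dots$ one at a time, after reading the predictions of $N$ experts. Its regret is the amount by which its cumulative loss exceeds that of the best expert.

Kalnishkan and Vyugin [1] call a game weakly mixable if a deterministic learner can guarantee regret $o(n)$. For finite outcome spaces they prove that this is equivalent to convexity of the finite part of the set of superpredictions. They also remark that in a bounded game convexity can be replaced by a fresh random draw at every step. A game with finitely many predictions is convex only when one prediction is always best, so every interesting finite game needs randomness. We ask how much.

Randomness has a second use when the learner sees only a signal that depends on its own prediction: it allows the learner to explore. This setting is known as partial monitoring [2,3]. With unlimited randomness, and with constant experts, the optimal regret of a finite game has order $0$, $\sqrt n$, $n^{2/3}$, or $n$, up to logarithmic factors [4,5].

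Our main result, Theorem 6, is the corresponding classification by randomness. It applies to finite games whose predictions have distinct loss vectors, against an oblivious adversary, with failure probability at most $1/10$ at a given time $n$. Overcoming non-convexity costs $\log_2\log_2 n+O(1)$ bits, whereas exploration costs $\Theta(\log n)$ bits. The boundary between the two is a geometrical property, self-certification, and it passes through the class of games with $\sqrt n$ regret. Theorem 7 shows that the same property characterises weak mixability in expectation when the learner may toss only finitely many coins before play.

The best earlier upper bound known to us is $O(\log n)$ bits, which follows from Newman's sampling argument [6]. We use that argument for games that require exploration. In self-certifying games we improve on it exponentially. For fixed $\delta$ we construct $O(\log n)$ deterministic strategies such that, on every sequence, all but a $\delta$ fraction of them have regret $O(\sqrt n)$. The strategies coordinate although they receive different feedback and cannot communicate.

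Viewing an algorithm with few random bits as a team is standard. Cosson and Massoulié [7] use this view for the expected competitive ratio in metrical task systems. Against an adversary who sees the learner's past moves the situation is different: already in matching pennies the entropy must grow linearly [8]. We credit the sources of individual techniques where they are used.

We do not determine the constant in $\Theta(\log n)$, and we do not cover predictions with equal losses but different feedback.

## 2 Preliminaries

Throughout, $\log$ is the binary logarithm and $\langle\cdot,\cdot\rangle$ is the scalar product. Inequalities between vectors are componentwise.

### 2.1 On-line Prediction with Feedback

A *game* consists of a finite outcome space $\Omega$ of size $M\ge2$, a finite prediction space $\Gamma$, a loss function $\lambda:\Omega\times\Gamma\to[0,1]$, and a feedback function $h$ on $\Omega\times\Gamma$. The *loss vector* of $\gamma$ is $\lambda_\gamma=\lambda(\cdot,\gamma)\in\mathbb R^\Omega$. For a distribution $p$ on $\Gamma$ put $\lambda_p=\sum_\gamma p(\gamma)\lambda_\gamma$.

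**We assume throughout that different predictions have different loss vectors.**

The *full information* case, studied in [1], is $h(\omega,\gamma)=\omega$.

### 2.2 Expert Advice and Teams

A *merging strategy* for $N\ge2$ experts is a deterministic player in the following protocol.

    (1) FOR t = 1, 2, ...
    (2)     read the experts' predictions e(t,1), ..., e(t,N) in Γ
    (3)     choose γ(t) in Γ
    (4)     read the feedback h(ω(t), γ(t))
    (5) END FOR

It is told nothing else about outcomes or losses. Its regret is
$$\mathrm{Reg}(n)=\sum_{t=1}^n\lambda(\omega_t,\gamma_t)-\min_i\sum_{t=1}^n\lambda(\omega_t,e_{t,i}).$$

An *input* is a sequence of experts' predictions and outcomes. A *team* is a list of merging strategies, its *members*, each of which sees only its own feedback. A learner with $r$ fair random bits is a team of $2^r$ members, one of which is chosen uniformly. The adversary is oblivious: the input does not depend on this choice.

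### 2.3 Geometric Interpretation

The set of superpredictions is $S=\bigcup_\gamma(\lambda_\gamma+\mathbb R_+^\Omega)$. Its convex hull is a polyhedron. A prediction is *extreme* if its loss vector is a vertex of this polyhedron, and $V$ denotes the set of extreme predictions. Two extreme predictions are *neighbours* if their vertices are joined by an edge.

For a distribution $P$ on $\Omega$ let $H(P)=\min_\gamma\langle P,\lambda_\gamma\rangle$. Predictions attaining the minimum are *optimal under $P$*. We use the following standard polyhedral facts.

- The bounded faces are exactly the faces on which $\langle P,\cdot\rangle$ is minimal for some $P$ of full support. In particular, each extreme prediction is the only optimal one under some such $P$.
- The graph of neighbours is connected.
- For every $e\in\Gamma$ there is a distribution $p$ on $V$ with $\lambda_p\le\lambda_e$.

A game is *trivial* if $|V|=1$. This is equivalent to convexity of $S$, since a bounded edge contains only finitely many points of $S$.

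### 2.4 Observability

The following notion is called global observability in [4,5].

**Definition 1** A game is *observable* if for all $a,b\in V$ there is a function $f$ such that
$$\lambda(\omega,a)-\lambda(\omega,b)=\sum_{\gamma\in\Gamma}f(\gamma,h(\omega,\gamma))\quad\text{for all }\omega.$$

By connectedness it suffices to check this for neighbours.

### 2.5 Self-certification

**Definition 2** A game is *self-certifying* if, for every $a\in V$, the distribution of $h(\omega,a)$ under $P$ determines whether $a$ is optimal under $P$.

The property can be read off the edges of the polyhedron.

**Proposition 3** *A game is self-certifying if and only if, for every ordered pair $(a,b)$ of neighbours, $\lambda(\omega,b)-\lambda(\omega,a)$ is a function of $h(\omega,a)$.*

The proof is in Appendix A. It follows that trivial games are self-certifying and that self-certifying games are observable.

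**Example 4** Every full information game is self-certifying. The bandit game has $\Omega=\{0,1\}^d$, $\Gamma=\{1,\dots,d\}$, $d\ge2$, and $\lambda(\omega,\gamma)=h(\omega,\gamma)=\omega_\gamma$. It is observable but not self-certifying.

In the newsvendor game, $\Omega=\Gamma=\{0,\dots,d\}$ and $\lambda(\omega,\gamma)=|\omega-\gamma|/d$, where $\omega$ is demand and $\gamma$ is stock. The optimal predictions are the medians. If the seller sees only the sales $\min(\omega,\gamma)$, the game is observable, since $\gamma=d$ reveals $\omega$. It is not self-certifying, since $\gamma=0$ reveals nothing. If the seller also learns whether any demand was unmet, the game becomes self-certifying. (The statistical value of this extra bit was studied in [9].) Both versions belong to the $\sqrt n$ class of [4].

## 3 The Randomness Needed for Weak Mixability

**Definition 5** For a given game and number of experts, $\mathrm{Bits}(n,R,\delta)$ is the least integer $r\ge0$ for which some team of $2^r$ members has the following property: on every input of length $n$, at most $\delta2^r$ members have $\mathrm{Reg}(n)>R$. If there is no such team, $\mathrm{Bits}(n,R,\delta)=\infty$.

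Our main result is as follows.

**Theorem 6** *For every finite game with distinct loss vectors there is a constant $C$ such that the following holds whenever $N\ge2$, $0<\delta\le1/10$, and $1\le R\le n/C$. Write $\mathrm{Bits}=\mathrm{Bits}(n,R,\delta)$.*

*(i) If the game is trivial, then $\mathrm{Bits}=0$.*

*(ii) If it is non-trivial and self-certifying, then*
$$\log\log\frac nR+\log\frac1\delta-C\ \le\ \mathrm{Bits}\ \le\ \log\log\frac nR+\log\frac1\delta+C,$$
*where the upper bound requires $R\ge6\sqrt{n\ln(N/\delta)}$.*

*(iii) If it is observable but not self-certifying, then*
$$\log\frac nR+\log\frac1\delta-C\ \le\ \mathrm{Bits}\ \le\ 3\log\frac nR+\log\frac N\delta+C,$$
*where the upper bound requires $R\ge Cn^{2/3}(\ln(N/\delta))^{1/3}$.*

*(iv) If it is not observable, then $\mathrm{Bits}=\infty$.*

*All lower bounds hold already for two experts with constant predictions.*

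Part (iv) is essentially due to Piccolboni and Schindelhauer [2]. In the lower bounds, any further experts may copy the first. The theorem also applies to the usual regret against the best constant prediction, with $N=|\Gamma|$.

The second theorem concerns expected regret over an infinite horizon. A *countable mixture* is a countable team together with a distribution on its members. Any learner that tosses an almost surely finite number of coins before play, and none afterwards, is of this kind.

**Theorem 7** *For a finite game with distinct loss vectors the following are equivalent.*

*(a) There are a countable mixture for two experts and a function $f(n)=o(n)$ such that the expected regret at time $n$ is at most $f(n)$, for all $n$ and all inputs.*

*(b) The game is self-certifying.*

*If (b) holds, then for every $N$ one countable mixture has expected regret at most $2\sqrt{n\ln N}$ for all $n$ and all inputs. It can be sampled with fewer than $\log M+4$ fair tosses on average.*

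Part (i) of Theorem 6 is immediate: always use the extreme prediction. Section 4 proves the negative statements of both theorems. Section 5 proves the positive statements for self-certifying games, and Section 6 gives the remaining upper bound.

## 4 Lower Bounds

### 4.1 Non-trivial Games

Theorem 9 of [1] defeats one deterministic strategy with two constant experts. We need to defeat a fixed fraction of several strategies at once.

**Theorem 8** *For every non-trivial game there are $a,b\in\Gamma$ and a positive integer $c$ with the following property. Let $\ell\ge1$, $m=c|\Gamma|^{2\ell}$, and $n\ge m^2$. For any $\ell$ merging strategies there is a sequence of outcomes on which at least $\ell/8$ of them have $\mathrm{Reg}(n)>n/m$ against the constant experts $a$ and $b$.*

The proof is in Appendix B.

To deduce the lower bound in (ii), take a team of size $K$ satisfying Definition 5. Let $\ell_0$ be the largest integer with $c^2|\Gamma|^{4\ell_0}\le n/R$. For large $C$, the number $\ell_0$ is at least a positive constant times $\log(n/R)$. Theorem 8, applied to $\min(K,\ell_0)$ members, gives $\delta K\ge\min(K,\ell_0)/8$. Since $\delta<1/8$, we get $K\ge\ell_0/(8\delta)$, as required.

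### 4.2 Games That Are Not Self-certifying

We first show that a successful strategy rarely abandons an optimal prediction.

**Lemma 9** *Let $0<\Delta\le1$ and suppose that $\langle P,\lambda_\gamma-\lambda_a\rangle\ge\Delta$ for all $\gamma\ne a$. Run a merging strategy with constant experts on $n$ independent outcomes drawn from $P$. Let $T$ count the steps with $\gamma_t\ne a$, and let $X=\sum_t(\lambda(\omega_t,\gamma_t)-\lambda(\omega_t,a))$. Then $\mathbf EX\ge\Delta\,\mathbf ET$ and*
$$\Pr\{X\le\Delta T/2-3/\Delta\}<1/20.$$

**PROOF.** The increment $Y$ of $X$ is zero when $\gamma_t=a$. Otherwise it lies in $[-1,1]$ and has conditional mean at least $\Delta$, which gives the first claim. In the latter case Hoeffding's lemma bounds the conditional mean of $e^{-\Delta Y}$ by $e^{-\Delta^2/2}$. Hence $\mathbf E\exp(-\Delta X+\Delta^2T/2)\le1$. Apply Markov's inequality and $e^{-3}<1/20$. ∎

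Suppose that Definition 2 fails at $a\in V$. Then there are $P$ and $P'$ inducing the same distribution of $h(\cdot,a)$, with $a$ optimal under $P$ but not under $P'$. Mix both with the same small multiple of a distribution under which only $a$ is optimal. We may then assume that, for some $b\in\Gamma$ and $\Delta\in(0,1]$,
$$\langle P,\lambda_\gamma-\lambda_a\rangle\ge\Delta\quad(\gamma\ne a),\qquad\langle P',\lambda_a-\lambda_b\rangle\ge\Delta.$$

Let the experts always predict $a$ and $b$. Draw independent pairs $(\omega_t,\omega_t')$ with marginals $P$ and $P'$, coupled so that $h(\omega_t,a)=h(\omega_t',a)$. Put
$$G=\sum_{t=1}^n\bigl(\lambda(\omega_t',a)-\lambda(\omega_t',b)\bigr).$$
Its mean is at least $\Delta n$ and its variance is at most $n$. Let $T_k$ count the predictions other than $a$ made by member $k$ on $\omega_1,\dots,\omega_n$.

The next argument is modelled on the lower bound of [10] for the randomness of samplers.

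**Lemma 10** *For every realisation of the pairs and every finite set $I$ of members, there is a sequence of outcomes on which each member of $I$ has $\mathrm{Reg}(n)\ge G-2\sum_{k\in I}T_k$.*

**PROOF.** Let $E$ be the set of steps at which some member of $I$, run on $\omega_1,\dots,\omega_n$, does not predict $a$. Use the outcome $\omega_t$ for $t\in E$ and $\omega_t'$ for $t\notin E$. By induction on $t$, members of $I$ receive the same feedback and make the same predictions as before. Outside $E$, their excess loss over $b$ equals the corresponding term of $G$. On $E$ it differs from that term by at most 2. ∎

**Lower bound in (iii).** Take a team of size $K$ satisfying Definition 5. Call a member atypical if the event in Lemma 9 occurs for it. By Markov's inequality, with probability at least $4/5$ there are at most $K/4$ atypical members. By Chebyshev's inequality, $G\ge\Delta n/2$ with probability at least $1/2$ when $n\ge8/\Delta^2$. Fix a realisation with both properties.

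More than $K/2$ members are typical and have regret at most $R$ on $\omega_1,\dots,\omega_n$. Each of them satisfies
$$T_k\le2R/\Delta+6/\Delta^2\le8R/\Delta^2.$$
Apply Lemma 10 to $\ell=\lfloor\delta K\rfloor+1$ such members. At least one of them must have regret at most $R$ on the resulting sequence, so
$$R\ge\Delta n/2-16\ell R/\Delta^2.$$
For large $C$ it follows that $\delta K\ge\ell-1$ is at least a positive constant times $n/R$. ∎

**(a) implies (b) in Theorem 7.** Suppose that the game is not self-certifying and that a mixture with weights $q_k>0$ satisfies (a). Lemma 9 gives $\Delta\sum_kq_k\mathbf ET_k\le f(n)$. Fix a finite set $I$ of total weight at least $1-\Delta/4$. Then $\sum_{k\in I}\mathbf ET_k=o(n)$.

Use the sequence from Lemma 10 and average over the pairs. Members outside $I$ have regret at least $-n$. The expected regret of the mixture is therefore at least
$$(1-\Delta/4)\Delta n-\Delta n/4-o(n)\ge\Delta n/2-o(n),$$
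which contradicts (a). ∎

### 4.3 Games That Are Not Observable

Let $W\subseteq\mathbb R^\Omega$ be spanned by all functions of $h(\cdot,\gamma)$, $\gamma\in\Gamma$. If the game is not observable, then $\lambda_a-\lambda_b\notin W$ for some neighbours $a,b$. Choose $u\perp W$ with $\langle u,\lambda_a-\lambda_b\rangle<0$, and a distribution $P$ of full support whose minimising face is the edge between $\lambda_a$ and $\lambda_b$.

Since $W$ contains the constants, $P\pm\tau u$ are distributions for small $\tau>0$. Their only optimal predictions are $a$ and $b$, respectively, with some common gap $\Delta>0$.

Let the experts predict $a$ and $b$. The predictions of a random member of any team have the same joint distribution under the two sources. In every run, at least half of the predictions differ from $a$ or at least half differ from $b$. By Lemma 9, under one of the sources the regret exceeds $\Delta n/4-3/\Delta$ with probability at least $1/2-1/20$. The same is then true on some fixed sequence. This proves (iv). ∎

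## 5 Upper Bounds for Self-certifying Games

The construction has two parts. First, all members compute one and the same distribution $p_t$ on predictions, although their feedback differs. Secondly, they divide the predictions in its support among themselves.

### 5.1 Common Information

For $P$ of full support let $F(P)$ be the set of extreme predictions optimal under $P$. We call such sets *faces*.

For a face $F$, join $\omega$ and $\omega'$ whenever $h(\omega,a)=h(\omega',a)$ for some $a\in F$. The connected components of this graph are the *$F$-classes*. A member that predicts any element of $F$ learns the $F$-class of the outcome.

**Lemma 11** *Let $F$ be a face of a self-certifying game.*

*(i) For $\gamma,\gamma'\in F$, the vector $\lambda_\gamma-\lambda_{\gamma'}$ is constant on each $F$-class.*

*(ii) Suppose that distributions $Q$ and $Q'$ give the same probability to each $F$-class. If all elements of $F$ are optimal under $Q$, they are all optimal under $Q'$.*

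**PROOF.** Let $F=F(P)$, $a\in F$, and $h(\omega,a)=h(\omega',a)$. Starting from $P$, move a little mass between $\omega$ and $\omega'$, in either direction. By self-certification $a$ remains optimal. For $\gamma\in F$, the mean of $\lambda_\gamma-\lambda_a$ is zero under $P$ and non-negative after both moves. So this vector has equal values at $\omega$ and $\omega'$. Subtracting the statements for $\gamma$ and $\gamma'$ and following paths in the graph proves (i).

We can turn $Q$ into $Q'$ by finitely many transfers of mass along edges of the graph. Each transfer keeps some $a\in F$ optimal. By (i) it also keeps all elements of $F$ tied. This proves (ii). ∎

The members do not know the experts' losses, so they use an estimate favourable to the experts. For $e\in\Gamma$ and any $\gamma\in F$ put
$$\lambda^F_e(\omega)=\lambda_\gamma(\omega)+\min_{\omega'}\bigl(\lambda_e(\omega')-\lambda_\gamma(\omega')\bigr),$$
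where $\omega'$ ranges over the $F$-class of $\omega$. By Lemma 11(i) this does not depend on $\gamma$. For every distribution $p$ on $F$, the difference $\lambda_p(\omega)-\lambda_e^F(\omega)$ lies in $[-1,1]$ and is determined by the $F$-class of $\omega$. Moreover,
$$\lambda_e^F\le\lambda_e^{F'}\le\lambda_e\ \text{ for faces }F'\subseteq F,\qquad\langle Q,\lambda_e^{F(Q)}\rangle\ge H(Q).\tag{1}$$
The first statement holds because $F'$-classes refine $F$-classes. For the second, move the $Q$-mass of each class to a minimising $\omega'$ and apply Lemma 11(ii).

The Weak Aggregating Algorithm of [1] uses convexity to find a prediction that is no worse than a weighted average of the experts. The next lemma replaces that step. The difficulty is that enlarging $F$ gives more predictions to mix but less common information.

**Lemma 12** *In a self-certifying game, for all $e_1,\dots,e_N\in\Gamma$ and every probability vector $\pi$, there are a face $F$ and a distribution $p$ on at most $M$ elements of $F$ such that*
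$$\lambda_p\le\sum_{i=1}^N\pi_i\lambda^F_{e_i}.$$

The proof is in Appendix C.

### 5.2 The Team Algorithm

Fix in advance one solution of Lemma 12 for every instance. Each member runs the following algorithm.

    (1) G(i) := 0, i = 1, ..., N
    (2) FOR t = 1, 2, ...
    (3)     read e(t,1), ..., e(t,N)
    (4)     let π(i) be proportional to exp( G(i) sqrt((ln N)/t) )
    (5)     take F(t) and p(t) from Lemma 12
    (6)     assign to every member a prediction in the support of p(t)
    (7)     output own prediction; deduce the F(t)-class of the outcome
    (8)     G(i) := G(i) + r(t,i), i = 1, ..., N
    (9) END FOR

Here $r_{t,i}=\lambda_{p_t}(\omega_t)-\lambda^{F_t}_{e_{t,i}}(\omega_t)$. Step (6) may follow any deterministic rule based on the experts' predictions and the past classes. By induction, all members hold the same variables and compute the same assignment. Thus each member is a legitimate merging strategy.

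For $x\in\mathbb R^d$ and $\eta>0$ put
$$\sigma_\eta(x)=\frac1\eta\ln\Bigl(\frac1d\sum_ie^{\eta x_i}\Bigr).$$
This is non-decreasing in $\eta$, and $\max_ix_i\le\sigma_\eta(x)+(\ln d)/\eta$. Let $q$ be the probability vector proportional to $(e^{\eta x_i})_i$. If the entries of $y$ lie in an interval of length $\rho$, Hoeffding's lemma gives
$$\sigma_\eta(x+y)\le\sigma_\eta(x)+\langle q,y\rangle+\eta\rho^2/8.\tag{2}$$

**Lemma 13** *For every input, every $n$, and every $i$,*
$$\sum_{t=1}^n\lambda_{p_t}(\omega_t)\le\sum_{t=1}^n\lambda(\omega_t,e_{t,i})+2\sqrt{n\ln N}.$$

**PROOF.** Lemma 12 gives $\sum_i\pi_ir_{t,i}\le0$ at step $t$. Apply (2) with $\rho=2$ and the decreasing sequence $\eta_t=\sqrt{(\ln N)/t}$. We obtain
$$\sum_{t\le n}r_{t,i}\le\frac{\ln N}{\eta_n}+\frac12\sum_{t\le n}\eta_t\le2\sqrt{n\ln N}.$$
By (1), $r_{t,i}\ge\lambda_{p_t}(\omega_t)-\lambda(\omega_t,e_{t,i})$. ∎

It remains to specify step (6).

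### 5.3 Assignment for Expected Regret

We use geometric splitting, a device known from minimum entropy couplings [11]. Give member $k=1,2,\dots$ the weight $q_k=M^{-1}(1-1/M)^{k-1}$. Regard each $\gamma$ in the support of $p_t$ as a bin of capacity $p_t(\gamma)$, and place the members in order.

When member $k$ is reached, the total free capacity is $Mq_k$. There are at most $M$ bins, so one has room for it. The free capacity tends to zero, so every bin is filled exactly.

The expected loss of the mixture at step $t$ is therefore $\lambda_{p_t}(\omega_t)$, and Lemma 13 bounds its regret. The entropy of $(q_k)$ is at most $\log M+\log e$. A discrete distribution can be sampled with an expected number of fair tosses at most its entropy plus 2 [12]. This completes the proof of Theorem 7. ∎

### 5.4 Assignment with Few Exceptions

For Theorem 6 almost all members must do well individually. Consider the following *rounding game* for $K$ members. At step $t$ a distribution $p_t$ on at most $M$ points is announced. Each member $k$ is assigned one of these points, $\gamma_t^k$. Then a function $g_t$ from the points to $[0,1]$ is revealed.

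**Lemma 14** *Let $\varepsilon,\delta\in(0,1)$ and $K\ge(2M/\delta)\ln(1+1/\varepsilon)$. There is a deterministic assignment rule such that, for every play and every $n$, all but at most $\delta K$ members satisfy*
$$\sum_{t=1}^ng_t(\gamma_t^k)\le(1+\varepsilon)\sum_{t=1}^n\langle p_t,g_t\rangle+\sqrt{n\ln(2/\delta)}.$$

The proof is in Appendix D. For $p_t=(1/2,1/2)$ and complementary binary losses, the rounding game is the coin game of Spencer and Winkler [13]. Gupta and Zhang [14] conjectured for that game that $\varepsilon$ can be exponentially small in the number of exceptions.

Use this rule in step (6), with
$$g_t(\gamma)=\lambda(\omega_t,\gamma)-\min_{\gamma'\in F_t}\lambda(\omega_t,\gamma').$$
By Lemma 11(i), every member knows $g_t$ after step $t$. The subtracted minimum cancels when a member is compared with $p_t$. Lemmas 13 and 14 therefore give the following.

**Corollary 15** *In a self-certifying game, for $\varepsilon,\delta\in(0,1)$ and every $K\ge(2M/\delta)\ln(1+1/\varepsilon)$, there is a team of $K$ members such that, for every input and every $n$, all but at most $\delta K$ of them have*
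$$\mathrm{Reg}(n)\le\varepsilon n+2\sqrt{n\ln N}+\sqrt{n\ln(2/\delta)}.$$

Take $\varepsilon=R/(2n)$ and let $K$ be the least admissible power of 2. If $R\ge6\sqrt{n\ln(N/\delta)}$, the right-hand side is at most $R$. This proves the upper bound in (ii). ∎

## 6 Upper Bound for Observable Games

Here we combine the estimation method of [2,3] with the sampling argument of [6]. We need an exponential tail bound, proved in Appendix E.

**Lemma 16** *For every observable game there is $B\ge1$ with the following property. If $0<\theta\le1$ and $\theta^3n\ge8\ln N$, then some randomised learner satisfies*
$$\Pr\{\mathrm{Reg}(n)>9B^2\theta n\}\le e^{-\theta^3n/8}$$
*on every input.*

Put $\theta=R/(9B^2n)$. For large $C$, the condition on $R$ in (iii) gives $\theta^3n\ge32\ln(N/\delta)$. Form a team by fixing the learner's random choices independently $K$ times.

There are $e^{An}$ inputs of length $n$, where $A=\ln M+N\ln|\Gamma|$. Let $\ell=\lfloor\delta K\rfloor+1$. The probability that $\ell$ members have regret above $R$ on some common input is at most
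$$e^{An}\binom K\ell e^{-\theta^3n\ell/8}\le e^{An}\Bigl(\frac e\delta\Bigr)^\ell e^{-\theta^3n\ell/8}\le e^{An-\theta^3n\ell/16}.$$
This is less than 1 when $K\ge16A/(\delta\theta^3)$. Taking the least such power of 2 completes the proof of Theorem 6. ∎

## 7 Scope of the Results

The exceptional members in Corollary 15 depend on the input and on $n$. We do not claim that one member is good at all times.

The horizon need not be known in advance. Put $n_j=2^{2^j}$. On each interval $(n_{j-1},n_j]$ restart Corollary 15 with $\varepsilon=1/n_j$ and failure probability $\delta/2$. Select all members by prefixes of a single random bit string. At time $n$, at most $\sqrt n$ steps precede the last two intervals. So for each $n$ the regret is $O(\sqrt{n\ln(N/\delta)})$ with probability at least $1-\delta$, and $\log\log n+\log(M/\delta)+O(1)$ bits have been read.

Under full information, Corollary 15 extends to infinite $\Gamma$ with losses in $[0,1]$, and hence, after scaling, to all bounded games of [1]. Take the exponentially weighted distribution on the experts' predictions and reduce its support to $M+1$ points by Carathéodory's theorem. Then use Lemma 14 with $M+1$ in place of $M$.

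Two questions remain open. The first is the exact coefficient of $\log(n/R)$ in (iii). The second concerns predictions with equal loss vectors and incomparable feedback. A learner can alternate between them at no cost, so Lemma 9 no longer limits its exploration.

## Appendix A. Proof of Proposition 3

Fix $a\in V$. Let $\mathcal T$ be the cone generated by $\operatorname{conv}S-\lambda_a$. Its extreme rays are the directions of the edges at $\lambda_a$, and unbounded edges have non-negative directions. Hence $a$ is optimal under $P$ if and only if $\langle P,\lambda_b-\lambda_a\rangle\ge0$ for all neighbours $b$. This proves the 'if' part.

Conversely, suppose that the game is self-certifying. By duality, $\mathcal T$ consists of the vectors $v$ with $\langle P,v\rangle\ge0$ for every $P$ under which $a$ is optimal.

Let $v=\lambda_b-\lambda_a$ for a neighbour $b$. Let $v^-(\omega)$ be the minimum of $v(\omega')$ over all $\omega'$ with $h(\omega',a)=h(\omega,a)$. For every $P$ we have $\langle P,v^-\rangle=\langle P',v\rangle$ for some $P'$ inducing the same distribution of $h(\cdot,a)$. Hence $v^-\in\mathcal T$.

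The non-negative vector $v-v^-$ also belongs to $\mathcal T$. Since $v$ spans an extreme ray, $v-v^-$ is a non-negative multiple of $v$. But $v$ has a negative coordinate, because $b$ beats $a$ under some distribution. Thus $v=v^-$, which is a function of $h(\cdot,a)$. ∎

## Appendix B. Proof of Theorem 8

The adversary reuses a random outcome whenever the strategies repeat their joint prediction. This turns the game into a much shorter one with much larger stakes.

Choose neighbours $a,b$ and a distribution $P$ of full support whose minimising face is their edge. Put $d=\lambda_a-\lambda_b$ and $\mu=(\lambda_a+\lambda_b)/2$. Under $P$, the function $d$ has mean zero and variance $\nu^2>0$. Every optimal prediction has loss vector $\mu+\beta d/2$ with $|\beta|\le1$. There is $\Delta\in(0,1]$ such that every other prediction satisfies $\langle P,\lambda_\gamma-\mu\rangle\ge\Delta$.

**The sequence.** Let $A=|\Gamma|^\ell$, so that $m=cA^2$, and let $L=\lfloor n/m\rfloor\ge m$. Draw $\xi_1,\xi_2,\dots$ independently from $P$.

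The *pattern* of a step is the vector of the $\ell$ predictions made at that step. It is determined by earlier outcomes. We group steps into batches. If the current pattern has no open batch, open one and give it the next unused index $j$. Add the step to the open batch of its pattern, and use that batch's $\xi_j$ as the outcome. Close a batch when it contains $L$ steps.

At least $m$ batches are opened, and at most $A$ remain incomplete. Hence the first $m$ batches lack at most $AL$ steps in total. The later batches contain at most $n-mL+AL\le(A+1)L$ steps.

Fix one strategy and let $\gamma_j$ be its prediction in batch $j\le m$. This is a function of $\xi_1,\dots,\xi_{j-1}$. Put $Y=\sum_{j\le m}d(\xi_j)$. Loss differences lie in $[-1,1]$, so
$$\frac{\mathrm{Reg}(n)}L\ge\sum_{j\le m}\bigl(\lambda(\xi_j,\gamma_j)-\mu(\xi_j)\bigr)+\frac{|Y|}2-(2A+1).\tag{3}$$

**The estimate.** Write the sum in (3) as $X+U$, where $X$ collects the terms with optimal $\gamma_j$. As in Lemma 9, $\mathbf Ee^{-\Delta U}\le1$, so $\Pr\{U<-5/\Delta\}\le e^{-5}$.

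The variable $X$ is a sum of martingale differences, with $\mathbf EX=0$ and $\mathbf EX^2\le\nu^2m/4$. Thus $Z=X+|Y|/2$ satisfies $\mathbf EZ^2\le\nu^2m$.

By the central limit theorem and uniform integrability, $\mathbf E|Y|/\sqrt m\to\nu\sqrt{2/\pi}$. So $\mathbf EZ\ge0.39\,\nu\sqrt m$ when $c$ is large. The Cauchy–Schwarz inequality gives
$$\mathbf EZ\le0.01\,\nu\sqrt m+\nu\sqrt m\,\sqrt{\Pr\{Z>0.01\,\nu\sqrt m\}}.$$
The probability on the right is therefore at least $0.38^2$.

Choose $c$, depending only on the game, so large that also $0.01\,\nu\sqrt c\,A-5/\Delta\ge4A$ for all $A\ge2$. With probability at least $0.38^2-e^{-5}>1/8$, inequality (3) then gives
$$\mathrm{Reg}(n)\ge(2A-1)L>n/m.$$
This holds for each strategy. By averaging, some realisation defeats at least $\ell/8$ of them. ∎

## Appendix C. Proof of Lemma 12

We use a fixed point argument in the style of defensive forecasting [15]. Put $u_F=\sum_i\pi_i\lambda_{e_i}^F$. Its entries lie in $[-1,2]$. The map $P\mapsto u_{F(P)}$ may be discontinuous, so we first approximate it from below.

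Fix $\tau\in(0,1/M)$. Let $D$ be the set of distributions on $\Omega$ with all probabilities at least $\tau$. Each $Q\in D$ has a relatively open neighbourhood in which $F(P)\subseteq F(Q)$ and $\|P-Q\|_1<\tau$. Take a finite subcover with centres $Q_j$ and a continuous partition of unity $(\varphi_j)$ subordinate to it. Define
$$u(P)=\sum_j\varphi_j(P)\,u_{F(Q_j)}.$$
If $\varphi_j(P)>0$, then (1) gives $u_{F(Q_j)}\le u_{F(P)}$ and
$$\langle P,u_{F(Q_j)}\rangle\ge H(Q_j)-2\tau\ge H(P)-3\tau.$$
Therefore
$$u(P)\le u_{F(P)},\qquad\langle P,u(P)\rangle\ge H(P)-3\tau.\tag{4}$$

Consider pairs $(P,p)$, where $P\in D$ and $p$ is a distribution on $V$. Map $(P,p)$ to the set of pairs $(P',p')$ such that $P'$ maximises $\langle P',\lambda_p-u(P)\rangle$ over $D$ and $p'$ is supported on $F(P)$. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(P,p)$.

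At the fixed point $\langle P,\lambda_p\rangle=H(P)$. By (4), for every $P'\in D$,
$$\langle P',\lambda_p-u_{F(P)}\rangle\le\langle P',\lambda_p-u(P)\rangle\le\langle P,\lambda_p-u(P)\rangle\le3\tau.$$

Let $\tau\to0$ along a sequence on which $F(P)$ is a fixed face $F$ and $p$ converges. The limit $p$ is supported on $F$, and $\langle P',\lambda_p-u_F\rangle\le0$ for every $P'$ of full support. Hence $\lambda_p\le u_F$.

The loss vectors of $F$ lie in an affine hyperplane of $\mathbb R^M$. By Carathéodory's theorem the support of $p$ can be reduced to at most $M$ points without changing $\lambda_p$. ∎

## Appendix D. Proof of Lemma 14

We rank the members by loss and control a weighted sum of the largest losses. The weights initially increase with the rank, so the worst member has very little weight. The sum is then not convex. We handle this by aiming at a minimising auxiliary point, as in Blackwell's nearest-point strategy for non-convex sets [16].

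**Weights.** Put $W_0=0$ and
$$w_j=\min\Bigl\{\frac{\varepsilon+W_{j-1}}{M-1},\ \frac2{\delta K},\ 1-W_{j-1}\Bigr\},\qquad W_j=W_{j-1}+w_j.$$
When the first term is the minimum, $\varepsilon+W$ is multiplied by $M/(M-1)\ge e^{1/M}$. This happens at most $M\ln(1+1/\varepsilon)\le\delta K/2$ times. The second term is the minimum at most $\delta K/2$ times. So the first index $J$ with $W_J=1$ exists and satisfies $J-1\le\delta K$. In particular $J\le K$, and $w_j=0$ for $j>J$.

For $z\in\mathbb R^K$ with sorted coordinates $z_{(1)}\ge\dots\ge z_{(K)}$ put
$$\Phi(z)=\sum_jw_jz_{(j)}.$$
Since $\Phi(z)\ge z_{(J)}$, at most $\delta K$ coordinates of $z$ exceed $\Phi(z)$.

**Potential.** Define
$$\Psi_\eta(x)=\min_{z\in\mathbb R^K}\bigl(\Phi(z)+\sigma_\eta(x-z)\bigr).\tag{5}$$
The objective is continuous and is unchanged when a constant is added to all coordinates of $z$. If $\min_kz_k=0$, it is at least $w_1\max_kz_k+\min_kx_k-(\ln K)/\eta$. As $w_1>0$, the minimum is attained. Also $\Psi_\eta(0)\le0$, and $\Psi_\eta$ is non-decreasing in $\eta$.

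Put $D=\ln(2/\delta)$. We claim that
$$\Phi(x)\le\Psi_\eta(x)+D/\eta.\tag{6}$$
The function $\Phi$ is continuous and piecewise linear, and the coefficients of each piece are a permutation of $w$. Integrating along the segment from $z$ to $x$ gives $\Phi(x)-\Phi(z)=\langle v,x-z\rangle$, where $v$ is an average of permutations of $w$. Thus $v$ is a probability vector with $v_k\le2/(\delta K)$. By Jensen's inequality,
$$e^{\eta\langle v,x-z\rangle}\le\sum_kv_ke^{\eta(x_k-z_k)}\le\frac2\delta\,e^{\eta\sigma_\eta(x-z)}.$$
This proves (6).

**Assignment.** Let $x(t)$ be the vector of the members' cumulative losses after step $t$, and let $\eta_t=2\sqrt{D/t}$. At step $t$ take a minimiser $z$ in (5) for $x=x(t-1)$ and $\eta=\eta_t$. Let $q$ be the probability vector proportional to $(e^{\eta(x_k-z_k)})_k$. All choices and ties are resolved by a fixed rule.

Fix a member $k$. Put $I=\{i:z_i>z_k\}$ and $j=|I|+1$. We perturb $z$ in two ways, by a small $\tau>0$.

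- Raising $z_k$ by $\tau$ changes the objective by $(w_j-q_k)\tau+O(\tau^2)$. Hence $q_k\le w_j$.
- Lowering all $z_i$, $i\in I$, by $\tau$ changes it by $(\sum_{i\in I}q_i-W_{j-1})\tau+O(\tau^2)$. Hence $\sum_{i\in I}q_i\ge W_{j-1}$.

Together with the definition of $w_j$, these give
$$(M-1)q_k\le\varepsilon+\sum_{i:\,z_i>z_k}q_i.\tag{7}$$

Regard each point $\gamma$ as a bin of capacity $(1+\varepsilon)p_t(\gamma)$ and member $k$ as an item of size $q_k$. Place the members in non-decreasing order of $z_k$. When $k$ is reached, neither $k$ nor any $i$ with $z_i>z_k$ has been placed. By (7), the total free capacity is at least
$$\varepsilon+q_k+\sum_{i:\,z_i>z_k}q_i\ge Mq_k.$$
So some bin has room for $k$. Let $\gamma_t^k$ be that bin. Since $g_t\ge0$,
$$\sum_kq_kg_t(\gamma_t^k)\le(1+\varepsilon)\langle p_t,g_t\rangle.\tag{8}$$

**Summation.** Use the same $z$ in (5) for $x(t)$. By (2) and (8),
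$$\Psi_{\eta_t}(x(t))\le\Psi_{\eta_t}(x(t-1))+(1+\varepsilon)\langle p_t,g_t\rangle+\eta_t/8.$$
Since $\eta_t$ decreases, these inequalities can be chained. With (6) we get
$$\Phi(x(n))\le(1+\varepsilon)\sum_{t\le n}\langle p_t,g_t\rangle+\frac18\sum_{t\le n}\eta_t+\frac D{\eta_n}.$$
Each of the last two terms is at most $\sqrt{nD}/2$. At most $\delta K$ coordinates of $x(n)$ exceed $\Phi(x(n))$, and the lemma follows. ∎

## Appendix E. Proof of Lemma 16

Fix $a\in V$. By observability, for each $v\in V$ there is $f_v$ with
$$\lambda(\omega,v)-\lambda(\omega,a)=\sum_\gamma f_v(\gamma,h(\omega,\gamma)).$$
Choose $B\ge1$ bounding all values of $|\Gamma|\,|f_v|$. Replace each $e_{t,i}$ by a distribution $y_{t,i}$ on $V$ with $\lambda_{y_{t,i}}\le\lambda_{e_{t,i}}$. This can only increase the regret.

At step $t$ the learner has weights $\pi_i$ and puts $p_t=\sum_i\pi_iy_{t,i}$.

- With probability $1-\theta$ it draws $\gamma_t$ from $p_t$ and sets $\hat g_t=0$.
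- With probability $\theta$ it explores: it draws $\gamma_t$ uniformly from $\Gamma$ and sets $\hat g_t(v)=|\Gamma|f_v(\gamma_t,h(\omega_t,\gamma_t))/\theta$.

Let $I_t$ indicate exploration, and put $\hat r_{t,i}=\langle p_t-y_{t,i},\hat g_t\rangle$. The conditional mean of $\hat r_{t,i}$ is $\lambda_{p_t}(\omega_t)-\lambda_{y_{t,i}}(\omega_t)$. The weights $\pi_i$ are proportional to $\exp(\theta^2\sum_{s<t}\hat r_{s,i})$.

We have $\sum_i\pi_i\hat r_{t,i}=0$. Inequality (2), with $\eta=\theta^2$ and $\rho=2BI_t/\theta$, gives
$$\sum_t\hat r_{t,i}\le\frac{\ln N}{\theta^2}+\frac{B^2}2\sum_tI_t.$$
The regret against expert $i$ is therefore at most $(\ln N)/\theta^2+\sum_tD_t$, where
$$D_t=\lambda(\omega_t,\gamma_t)-\lambda_{y_{t,i}}(\omega_t)-\hat r_{t,i}+B^2I_t/2.$$

The conditional mean of $D_t$ is at most $\theta+B^2\theta/2\le2B^2\theta$. Also $|D_t|\le1$ if $I_t=0$, and $|D_t|\le4B^2/\theta$ if $I_t=1$. So its conditional second moment is at most $17B^4/\theta$.

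Put $\kappa=\theta^2/(4B^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\kappa D_t}$ is at most $e^{7B^2\theta\kappa}$. Markov's inequality gives
$$\Pr\Bigl\{\sum_tD_t>8B^2\theta n\Bigr\}\le e^{-\theta^3n/4}.$$
Finally, $(\ln N)/\theta^2\le\theta n$ and $Ne^{-\theta^3n/4}\le e^{-\theta^3n/8}$. A union bound over the experts completes the proof. ∎

## References

[1] Y. Kalnishkan, M. V. Vyugin. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences* 74, 2008.

[2] A. Piccolboni, C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. *COLT*, 2001.

[3] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research* 31, 2006.

[4] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39, 2014.

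[5] T. Lattimore, C. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. arXiv:1805.09247.

[6] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters* 39, 1991.

[7] R. Cosson, L. Massoulié. Barely random algorithms and collective metrical task systems. arXiv:2403.11267.

[8] A. Neyman, D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior* 30, 2000.

[9] O. Besbes, A. Muharremoglu. On implications of demand censoring in the newsvendor problem. *Management Science* 59, 2013.

[10] R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters* 53, 1995.

[11] C. T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Transactions on Information Theory* 67, 2021.

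[12] D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, Academic Press, 1976.

[13] J. Spencer, P. Winkler. Three thresholds for a liar. *Combinatorics, Probability and Computing* 1, 1992.

[14] M. Gupta, R. Y. Zhang. List decoding bounds for binary codes with noiseless feedback. arXiv:2410.01951.

[15] A. Chernov, Y. Kalnishkan, F. Zhdanov, V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science* 411, 2010.

[16] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.
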